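# A Monotone Steepest Descent Trust Region Method with $O(\varepsilon^{-7/4})$ Complexity for Nonconvex Functions with Lipschitz Gradient and Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotone acceptance rules and quasi-Newton models are added to trust region methods to make them faster. We show that neither is needed to reach the optimal dimension-free order for deterministic first-order methods on functions that are bounded below and have Lipschitz gradient and Hessian. We construct a trust region method with scalar models that performs a Wolfe line search after a rejected trial step. Every step is a positive multiple of the current negative gradient and satisfies the monotone Armijo condition. The method finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-7/4})$ evaluations, without knowing the Lipschitz constants. This improves the classical order $\varepsilon^{-2}$ for steepest descent and matches a recent lower bound. If the function is also convex with a bounded level set, the same method has the rate $O(k^{-4/3})$.

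## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
for a possibly nonconvex function $f$ of class $C^2$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.
- $\langle y\rangle=\max\{1,y\}$ for real $y$, and $\|P\|_\infty=\max_{0\le\lambda\le1}|P(\lambda)|$.
- $C$ denotes a positive absolute constant, which may change from line to line.

A trust region method obtains its trial step $d_k$ from the sub-problem
$$\min\ g_k^{T}d+\tfrac12d^{T}B_kd,\qquad \|d\|\le\Delta_k. \tag{2}$$
Nocedal and Yuan [2] replaced the repeated solution of (2) by backtracking, and Gertz [3] used a Wolfe line search. Non-monotone rules for such methods descend from the work of Grippo, Lampariello and Lucidi [4]; see also [5] [6]. Our starting point is the paper [1], which combines a non-monotone ratio with a non-monotone Wolfe search and analyzes global convergence. It is motivated by two expectations: that step-lengths can take over work from the sub-problems, and that non-monotonicity improves the rate of convergence. We ask how far step-lengths alone can go, and how much of the gain requires non-monotonicity.

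If only the gradient is Lipschitz continuous, monotone steepest descent reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations. This is essentially sharp for that method [7], and no method has a better dimension-free order [8]. The situation changes when the Hessian is Lipschitz continuous too. Using momentum and negative curvature steps, Carmon et al. [9] obtained $O(\varepsilon^{-7/4}\log(1/\varepsilon))$. Li and Lin [10] removed the logarithm with restarted momentum, and Marumo and Takeda [11] gave a parameter-free method. Zhou [12] recently proved a matching lower bound. To our knowledge, no exponent below $2$ was known on this class for a method that moves only along $-g_k$, whether monotone or not.

Acceleration by step sizes is classical for convex quadratics [13]–[15]. For smooth convex functions, long steps also help [16], and the silver schedule [17] has the rate $O(k^{-1.271\ldots})$. These schedules allow the objective to increase.

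We prove that steepest descent attains $O(\varepsilon^{-7/4})$ on nonconvex functions that are bounded below and have Lipschitz gradient and Hessian, with sufficient decrease at every step (Theorem 6). Together with [12], this shows that the best worst-case order of deterministic first-order methods on this class does not depend on the non-monotone memory (Corollary 7).

## 2. Non-Monotone Term and Step Size Schedule

The reference value used in [1], which comes from [6], is
$$R_k=\eta_k\max_{0\le j\le M_k}f_{k-j}+(1-\eta_k)f_k,$$
where $\eta_k\in[0,1]$, $0\le M_k\le\min\{k,M\}$, and $M$ is the memory. Since $R_k\ge f_k$, the monotone Armijo condition
$$f_{k+1}\le f_k+\tfrac18\,g_k^{T}(x_{k+1}-x_k) \tag{3}$$
implies its non-monotone version for all $M$ and $\eta_k$. Our iterates will satisfy (3).

We now construct the step sizes. For $a\ge1$ let $a_\pm=2a\pm2\sqrt{a^2-a}$. Then
$$a_++a_-=a_+a_-=4a,\qquad 1<a_-\le2\le a_+,\qquad a_+-1=a_+/a_-. \tag{4}$$

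Fix an integer $J\ge1$ and put $T=4^J$. We define finite sequences of numbers, called *blocks*. They are denoted $W(j,a)$ and $D(p)$, for integers $j,p\ge0$ and real $a\ge1$. Each block is assigned a *size* $S$ and a *count* $N$:
$$S(W(j,a))=4^ja,\qquad N(W(j,a))=2^j,$$
$$S(D(p))=\sum_{0\le i<p}4^{\lfloor i/2\rfloor},\qquad N(D(p))=\sum_{0\le i<p}2^{\lfloor i/2\rfloor}.$$
In particular, $S(D(2j))=\frac23(4^j-1)$ and $N(D(2j))=2(2^j-1)$. Only blocks with $S\le T$ are used.

The block $D(0)$ is empty, $D(1)=(1)$, and $W(0,a)=(a)$. Every other block $X$ is *composite*, with a left part $Y$ and a right part $Y'$:

- If $X=W(j+1,a)$, then $Y=W(j,a_+)$ and $Y'=W(j,a_-)$.
- If $X=D(p)$ with $p\ge2$, and $j=\lfloor(p-1)/2\rfloor$, then $Y=W(j,1)$ and $Y'=D(p-1)$.

Put $b(X)=S(Y')$, and let $m=m(X)$ be the largest integer with
$$4^m\le\big\langle 4^{-8}\,b(X)\,(S(X)/T)^{1/4}\big\rangle. \tag{5}$$
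Then $X$ is the concatenation
$$X=Y,\ D(2),D(4),\dots,D(2m),\ Y'. \tag{6}$$
The blocks listed in (6) are the *parts* of $X$. Those between $Y$ and $Y'$ form its *ramp*, which is empty if $m=0$.

For both kinds of composite block, $S(X)=S(Y)+b(X)$, $N(X)=N(Y)+N(Y')$, and
$$\tfrac124^j\le b(X)\le2\cdot4^j\le2S(Y),\qquad 2^j=N(Y)\le N(Y')\le3\cdot2^j. \tag{7}$$
From (5) and (7) we obtain
$$b(X)\le\tfrac23S(X),\qquad b(X)\le N(X)^2,\qquad N(U)\le\tfrac34N(X)\ \text{ for every part }U. \tag{8}$$
Hence the recursion terminates. The sizes of the blocks in the ramp add up to at most $b(X)(S(X)/T)^{1/4}\le b(X)$. If $X=D(p)$, then also $S(X)\le3b(X)$.

The *schedule of order $J$* is
$$(h_0,h_1,\dots)=D(2),D(4),\dots,D(2J). \tag{9}$$

Without ramps, $W(j,a)$ is a Chebyshev-type cycle [13] in the ordering of Lebedev and Finogenov [14]. Agarwal, Goel and Zhang [15] studied the stability of this ordering on perturbed quadratics, and Lemma 1 below is a variant of such bounds. Inserting short damping steps between long ones is an idea from the explicit integration of stiff equations [18] [19]. The new ingredients are rule (5) and the weighted estimates of Lemma 3. They show that the ramps increase the length by only a constant factor, while the schedule tolerates varying Hessian perturbations of order $1/T$.

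Section 3 states the algorithm, Section 4 contains the analysis, and Section 5 concludes.

## 3. New Algorithm

We work under three assumptions.

**(H1)** $F:=f(x_0)-\inf f$ is finite.

**(H2)** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**(H3)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|$ for all $x,y\in\mathbb R^n$.

The iterations are grouped in cycles. The radius rule differs from that of [1]: within a cycle, the radius is the unused part of a path-length budget. Restarting according to the distance travelled, and comparing a cycle with a fixed quadratic, follow the approach of [10].

**Algorithm 1**

**Step 1** Choose $x_0$, $\ell_0>0$, $\sigma_0>0$, $\gamma\in(\frac14,1)$ and $\varepsilon\ge0$. Put $\ell=\ell_0$, $\sigma=\sigma_0$ and $k=0$. Stop if $\|g_0\|\le\varepsilon$.

**Step 2** Begin a cycle. Put $G=\|g_k\|$, $\Delta_k=r=\sqrt{G/\sigma}$ and $t=0$. Take the schedule (9) whose order $J$ is the least positive integer with $4^J\ge3\ell r/G$.

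**Step 3** Put $B_k=(\ell/h_t)I$. The solution of (2) is
$$d_k=-\tau_kg_k,\qquad \tau_k=\min\{h_t/\ell,\ \Delta_k/\|g_k\|\}.$$

**Step 4** Compute $pred_k=-g_k^Td_k-\frac12d_k^TB_kd_k$ and $\rho_k=(f_k-f(x_k+d_k))/pred_k$. If $\rho_k\ge\frac14$, accept the step and put $x_{k+1}=x_k+d_k$. Otherwise reject it, and find by bisection an $\alpha_k\in(0,1)$ with
$$f(x_k+\alpha_kd_k)\le f_k+\tfrac14\alpha_kg_k^Td_k,\qquad \nabla f(x_k+\alpha_kd_k)^Td_k\ge\gamma g_k^Td_k. \tag{10}$$
In that case put $x_{k+1}=x_k+\alpha_kd_k$, and double both $\ell$ and $\sigma$.

**Step 5** Stop if $\|g_{k+1}\|\le\varepsilon$. If the step was rejected, or $\|d_k\|=\Delta_k$, or $\|g_{k+1}\|\le0.9\,G$, increase $k$ by one and go to Step 2.

**Step 6** Put $\Delta_{k+1}=\Delta_k-\|d_k\|$, increase $k$ and $t$ by one, and go to Step 3.

## 4. Convergence Analysis

The first three lemmas concern only the schedule. In them $\lambda\in[0,1]$. For a finite sequence $X$, write $P_X(\lambda)=\prod_{h\in X}(1-h\lambda)$. Let $q_0=\lambda$ and $q_{j+1}=4q_j(1-q_j)$. Then
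$$0\le q_j\le1,\qquad q_j=4^j\lambda\prod_{i<j}(1-q_i),\qquad 1-aq_{j+1}=(1-a_+q_j)(1-a_-q_j). \tag{11}$$

**Lemma 1** The following bounds hold. They remain true, with the same sizes $S$, if any ramps are deleted.

(a) $|P_{W(j,a)}|\le|1-aq_j|$, $\ |P_{D(p)}|\le1$, and $|P_{D(2j)}|\le\langle4^j\lambda\rangle^{-2}$.

(b) If $X^+$ consists of the entries after a given entry of a block $X$, then $|P_{X^+}|\le1$.

(c) If $X^-$ consists of the entries before a given entry $h$ of $X$, then $\langle h\lambda\rangle|P_{X^-}|\le\langle S(X)\lambda\rangle$.

**Proof.** We use induction on $N(X)$. Blocks with at most one entry are immediate.

By (6) and (11), we obtain simultaneously
$$|P_{W(j,a)}|\le|1-aq_j|,\qquad |P_{D(p)}|\le\prod_{i<p}(1-q_{\lfloor i/2\rfloor}),$$
because each ramp contributes a factor of modulus at most one. Also $\prod_{i<j}(1-q_i)\le\langle4^j\lambda\rangle^{-1}$ by (11). This proves (a).

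Since $a_-\le2$, every part $U$ other than the left part has $|P_U|\le1$. This gives (b).

For (c), an entry in $Y$ is covered by induction. Any other entry lies in a part of size at most $b=b(X)$, so
$$\langle h\lambda\rangle|P_{X^-}|\le|P_Y|\langle b\lambda\rangle.$$
If $X=D(p)$, then $|P_Y|\le1$ and we are done. If $X=W(j+1,a)$, then (4) and $q_j\le4^j\lambda$ give
$$|P_Y|\le|1-a_+q_j|\le\min\{\langle S(Y)\lambda\rangle,\ S(Y)/b\}.$$
Use the first bound if $b\lambda\le1$ and the second otherwise.

No step of the proof requires a ramp to be present. ∎

From now on, a block means a particular occurrence in the recursive decomposition of (9). A composite block is a *turn* of the position $t$ if it contains $t$ outside its left part. Define
$$\psi(X)=\Big(\frac{S(X)}T\Big)^{1/2}\Big(\frac{S(X)}{b(X)}\Big)^{1/4},\qquad \varphi_t=1+\sum_{X\text{ a turn of }t}\psi(X).$$
For $t\in X$, define $\varphi_t^X$ in the same way, using only the turns contained in $X$, possibly including $X$ itself.

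**Lemma 2** (a) The schedule has at most $8\cdot2^J$ entries, and their sum is at least $T/2$.

(b) Every nonempty block satisfies $\sum_{t\in X}h_t\varphi_t^X\le CS(X)$.

(c) The first entry of a nonempty block $X$ lies between $S(X)/9$ and $S(X)$.

**Proof.** (a) With all ramps deleted, the entries of a block add up to its size. The sum of the schedule is therefore at least $S(D(2J))\ge T/2$.

For the length, it suffices to prove by induction on $j$ that $D(2j)$ has at most $4\cdot2^j$ entries. Let $N_0=N(D(2j))\le2\cdot2^j$. Consider the binary tree obtained from $D(2j)$ by passing only to left and right parts. It has $N_0$ leaves, and every other entry lies in the ramp of one of its nodes.

If a node $X$ has $m(X)\ge1$, then $m(X)<j$. By induction, (5) and (8), its ramp has at most
$$8\cdot2^{m(X)}\le\tfrac1{32}N(X)(S(X)/T)^{1/8}$$
entries. The nodes at depth $i$ satisfy $\sum N\le N_0$, $\sum S\le T$ and $N\le(3/4)^iN_0$. By Hölder's inequality,
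$$\sum N(S/T)^{1/8}\le\Big(\sum N\Big)^{7/8}\Big(\sum NS/T\Big)^{1/8}\le(3/4)^{i/8}N_0.$$
Since $\sum_{i\ge0}(3/4)^{i/8}<32$, the ramps contain at most $N_0$ entries in total. This completes the induction.

(b) Let $\omega(X)=S(X)^{-1}\sum_{t\in X}h_t\varphi_t^X$. It equals $1$ for a single entry. For a composite block, write $S=S(X)$ and $b=b(X)$, and let $\omega^*$ be the largest value of $\omega$ on its parts.

The ramp has total size at most $b(S/T)^{1/4}\le S(b/T)^{1/4}$. The parts other than $Y$ have total size at most $2b$, and $b\psi(X)\le S(b/T)^{1/2}$. Hence
$$\omega(X)\le\big(1+3(b/T)^{1/4}\big)\omega^*\le\big(1+3(N(X)/\sqrt T)^{1/2}\big)\omega^*.$$
Along a chain of nested blocks, $N$ starts below $2\sqrt T$ and decreases geometrically by (8). The product of these factors is therefore at most $C$.

(c) The upper bound holds because the first entry belongs to no ramp of $X$ or of its sub-blocks. By (4), $a_+-\frac23\ge4(a-\frac23)$. So the first entry of $W(j,a)$ is at least $4^j(a-\frac23)\ge4^ja/3$. For a composite $D(p)$, use $S(Y)\ge S(X)/3$. ∎

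For $-1\le s<t$ put
$$P_{s,t}(\lambda)=\prod_{s<t'<t}(1-h_{t'}\lambda).$$
This polynomial transports an error made at step $s$ to step $t$.

**Lemma 3** There is an absolute constant $A$ such that, for every $J$ and every position $t$,
$$\langle h_t\lambda\rangle|P_{-1,t}(\lambda)|\le1,\qquad \sum_sh_s\varphi_s\le AT, \tag{12}$$
$$\sum_{s=0}^{t-1}h_s\varphi_s\|P_{s,t}\|_\infty\le AT\varphi_t, \tag{13}$$
$$\sum_{s=0}^{t-1}h_s\varphi_s\big\|\sqrt{h_t\lambda}\,P_{s,t}\big\|_\infty\le AT. \tag{14}$$

**Proof.** Let $t$ lie in the block $D(2j)$ of (9). By expanding right parts repeatedly, we write this block as a concatenation of blocks of size at most $4^{j-1}$ whose polynomials have modulus at most one. By Lemma 1(c), the factors before $t$ in $D(2j)$, multiplied by $\langle h_t\lambda\rangle$, are bounded by $\langle4^{j-1}\lambda\rangle$. The earlier blocks of (9) contribute at most $\langle4^{j-1}\lambda\rangle^{-2}$. This proves the first inequality in (12). The second follows from Lemma 2(b).

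To prove (13) and (14), we decompose the positions before $t$.

Let $X_0$ be the whole schedule, with the parts shown in (9), and put $S_0=b_0=T$. Let $X_1\supset\dots\supset X_{i_*}$ be the turns of $t$, where $i_*\ge0$, and put $S_i=S(X_i)$ and $b_i=b(X_i)$. Let $U_i$ be the part of $X_i$ containing $t$, and put $u_i=S(U_i)$.

The block $X_{i+1}$ is reached from $U_i$ by passing to left parts zero or more times, so both begin at the same position. Likewise, $t$ is the first position of $U_{i_*}$. By Lemma 2(c) and (8),
$$u_i/9\le S_{i+1}\le u_i\quad(i<i_*),\qquad u_i\le b_i,\qquad b_i\le\tfrac23S_i\quad(i\ge1).$$
Consequently,
$$\sum_{i=0}^{i_*}(S_i/T)^{1/2}\le C,\qquad 1+\sum_{l=1}^{i}\psi(X_l)\le C(T/b_i)^{1/4}. \tag{15}$$

If $U_i$ is the right part of $X_i$, put $m_i=m(X_i)$. If it is the block $D(2j)$ of a ramp or of (9), put $m_i=j-1$. In either case $U_i$ is immediately preceded by a possibly empty block $Z_i=D(2m_i)$. By (5),
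$$1\le u_i/4^{m_i}\le C(T/S_i)^{1/4}. \tag{16}$$

Let $E_i$ consist of the positions of $X_i$ that precede $U_i$ and are not in $Z_i$. The sets $E_i$ and $Z_i$, for $0\le i\le i_*$, partition the positions before $t$. Let $Q_i$ be the product of the factors of $U_i$ before $t$. Lemma 1(c) gives
$$\langle h_t\lambda\rangle|Q_i|\le\langle u_i\lambda\rangle. \tag{17}$$

*Case 1: $s\in E_i$.* By Lemma 1, (16) and (17),
$$\langle h_t\lambda\rangle|P_{s,t}|\le\frac{\langle u_i\lambda\rangle}{\langle4^{m_i}\lambda\rangle}\le C(T/S_i)^{1/4}.$$
The turns of $s$ that strictly contain $X_i$ are $X_1,\dots,X_{i-1}$. So Lemma 2(b) and (15) give
$$\sum_{s\in X_i}h_s\varphi_s\le CS_i(T/S_i)^{1/4}.$$
For $i=0$ this is (12). Hence $E_i$ contributes at most $CT(S_i/T)^{1/2}$ to each of (13) and (14).

*Case 2: $s\in Z_i$.* Repeated passage to right parts shows that $Z_i$ ends with $D(p)$ for every $p\le2m_i$. For $0\le j<m_i$, let $V_j$ be the set of positions in the terminal $D(2j+2)$ but not in the terminal $D(2j)$. For $s\in V_j$, Lemma 1 gives
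$$|P_{s,t}|\le\langle4^j\lambda\rangle^{-2}|Q_i|.$$

The turns of $s$ not contained in this $D(2j+2)$ are $X_1,\dots,X_i$ and the larger terminal blocks $D(p)$. The latter satisfy $S\le3b$ and have geometrically decreasing sizes, so their $\psi$-values add up to at most $C$. By Lemma 2(b) and (15),
$$\sum_{s\in V_j}h_s\varphi_s\le C\,4^j(T/u_i)^{1/4}. \tag{18}$$

Put $\chi(y)=\min\{y,1/y\}$ for $y>0$, and $\chi(0)=0$. Then
$$4^j\langle4^j\lambda\rangle^{-2}\langle u_i\lambda\rangle\le4^j+u_i\chi(4^j\lambda),\qquad \sum_{j<m_i}4^j\le u_i. \tag{19}$$

We first finish (14). By (17), $\sqrt{h_t\lambda}\,|Q_i|\le\langle u_i\lambda\rangle\chi(h_t\lambda)^{1/2}$. Moreover,
$$\chi(4^j\lambda)\chi(h_t\lambda)^{1/2}\le\chi(4^j/h_t)^{1/2},\qquad \sum_j\chi(4^j/h_t)^{1/2}\le4.$$
By (18) and (19), $Z_i$ contributes at most $Cu_i(T/u_i)^{1/4}\le CT(S_i/T)^{1/2}$ to (14). Adding Case 1 and summing with (15) proves (14).

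We turn to (13). If $i=i_*$, then $Q_i=1$, and $Z_i$ again contributes at most $CT(S_i/T)^{1/2}$.

Suppose that $i<i_*$. The left part $Y$ of $X_{i+1}$ lies in $U_i$ and ends before $t$. Put $m'=m(Y)$ if $Y$ is composite, and $m'=0$ otherwise. In the first case, (7) gives $b(Y)\ge b_{i+1}/16$ and $S(Y)\ge S_{i+1}/3$. In the second, $b_{i+1}\le2$. Thus in both cases
$$4^{m'}\ge C^{-1}b_{i+1}(S_{i+1}/T)^{1/4}.$$

Apply Lemma 1(c) to $U_i$ with the ramp of $Y$ deleted, and bound that ramp separately by Lemma 1(a). This gives
$$|Q_i|\le\langle u_i\lambda\rangle/\langle4^{m'}\lambda\rangle.$$
We also have
$$\chi(4^j\lambda)/\langle4^{m'}\lambda\rangle\le\min\{1,4^{j-m'}\}\le4^{(j-m')/4}.$$
Using (18), (19) and $4^{m_i}\le u_i\le9S_{i+1}$, the contribution of $Z_i$ to (13) is at most
$$C\Big(\frac T{u_i}\Big)^{1/4}u_i\Big[1+\Big(\frac{u_i}{4^{m'}}\Big)^{1/4}\Big]
\le CT\Big(\frac{S_{i+1}}T\Big)^{11/16}\Big(\frac{S_{i+1}}{b_{i+1}}\Big)^{1/4}\le CT\psi(X_{i+1}).$$
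Summing over $i$ and adding Case 1 proves (13). ∎

We now return to Algorithm 1. Call a cycle *exhausted* if its last step is accepted and satisfies $\|d_k\|=\Delta_k$. At every iteration of a cycle we have $\|g_k\|>0.9G$, and all trial points lie within distance $r$ of the first point of the cycle.

**Lemma 4** Under (H2), Algorithm 1 is well defined and every iteration satisfies (3). A line search uses at most $1+\log_2\langle L\tau_k/(\gamma-\frac14)\rangle$ trial points. An exhausted cycle reduces $f$ by at least $G^{3/2}/(9\sqrt\sigma)$.

**Proof.** Since $\tau_k\le h_t/\ell$,
$$\tfrac12|g_k^Td_k|\le pred_k\le|g_k^Td_k|. \tag{20}$$
So (3) holds after an accepted step. It also follows from (10).

Suppose the step is rejected, and put $\theta(\alpha)=f(x_k+\alpha d_k)-f_k-\frac14\alpha g_k^Td_k$. Then $\theta(1)>0$ by (20). Bisect $[0,1]$ as follows. A midpoint replaces the right endpoint if it violates the first inequality in (10). It replaces the left endpoint if it violates only the second. Every resulting interval $[\alpha',\alpha'']$ satisfies
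$$\theta(\alpha')\le0<\theta(\alpha''),\qquad \theta'(\alpha')<(\gamma-\tfrac14)g_k^Td_k.$$
The derivative $\theta'$ is positive somewhere in the interval and is $L\|d_k\|^2$-Lipschitz. Hence $\alpha''-\alpha'>(\gamma-\frac14)/(L\tau_k)$, which bounds the number of trials.

If a cycle used its whole schedule without ending, no step would be truncated by the radius. By Lemma 2(a), its path length would be at least $0.9GT/(2\ell)>r$, which is impossible. So the schedule never runs out.

Finally, an exhausted cycle has path length $r$. By (3), it reduces $f$ by at least $0.9Gr/8\ge G^{3/2}/(9\sqrt\sigma)$. ∎

**Lemma 5** Suppose that (H2) and (H3) hold. If a cycle begins with $\ell\ge L$ and $\sigma\ge1200AL_H$, none of its steps is rejected.

**Proof.** Number the iterations of the cycle from $0$ and fix one of them, $t$. By (20), it suffices to prove
$$f(x_t+d_t)\le f_t-\tfrac14\tau_t\|g_t\|^2.$$
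If $J=1$, the schedule is $(1,1)$. Then $\tau_t\le1/L$, and the claim follows from (H2).

Let $J\ge2$, so that $T\le12\ell r/G$. Let $H$ be the Hessian at the first point of the cycle, and put
$$\delta=L_Hr,\qquad \kappa=A\delta T/\ell\le12AL_H/\sigma\le0.01.$$
The steps before $t$ were accepted and not truncated. So (H3) gives, for $s<t$,
$$g_{s+1}=(I-h_sH/\ell)g_s+e_s,\qquad \|e_s\|\le\delta h_s\|g_s\|/\ell\le\delta\Gamma h_s\varphi_s/\ell,$$
where $\Gamma=\max_{s\le t}\|g_s\|/\varphi_s$.

Let $\Pi$ be the spectral projection of $H$ for its nonnegative eigenvalues. Put $v_s=\Pi g_s$ and $w_s=g_s-v_s$. On the range of $\Pi$, the spectrum of $H/\ell$ lies in $[0,1]$, and
$$v_s=P_{-1,s}(H/\ell)v_0+\sum_{s'=0}^{s-1}P_{s',s}(H/\ell)\Pi e_{s'}. \tag{21}$$
By (12) and (13), $\|v_s\|\le G+\kappa\Gamma\varphi_s$ for $s\le t$.

On the negative eigenspaces, $I-h_sH/\ell$ does not decrease norms. Thus $\|w_{s+1}\|\ge\|w_s\|-\|e_s\|$, and (12) gives
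$$\|w_s\|\le\|w_t\|+\kappa\Gamma\le\|g_t\|+\kappa\Gamma\qquad(s\le t).$$
Since $\varphi_s\ge1$, the two estimates imply $\Gamma\le G+\|g_t\|+2\kappa\Gamma$. As $G\le\frac{10}9\|g_t\|$, we get $\Gamma\le3\|g_t\|$.

Now apply $(h_tH\Pi/\ell)^{1/2}$ to (21) with $s=t$. By (12) and (14),
$$\big(h_t\,v_t^THv_t/\ell\big)^{1/2}\le G+\kappa\Gamma\le1.15\|g_t\|.$$
Since $g_t^THg_t\le v_t^THv_t$ and $\tau_t\le h_t/\ell$, it follows that $\tau_tg_t^THg_t\le1.33\|g_t\|^2$. Also $\tau_t\delta\le\kappa$, because $h_t\le AT$. Taylor's formula now yields
$$f(x_t+d_t)\le f_t-\tau_t\|g_t\|^2+\tfrac12\tau_t^2\big(g_t^THg_t+\delta\|g_t\|^2\big)\le f_t-0.33\,\tau_t\|g_t\|^2.$$
This proves the claim. ∎

**Theorem 6** Suppose that (H1)–(H3) hold and $\varepsilon>0$. Put
$$\Lambda=\max\{1,\ L/\ell_0,\ L_H/\sigma_0\},\qquad \nu(y)=(\Lambda\ell_0)^{1/2}(\sigma_0y)^{-1/4}.$$
Every step of Algorithm 1 is a positive multiple of $-g_k$ and satisfies (3). The algorithm reaches a gradient of norm at most $\varepsilon$ within
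$$C\big(1+\nu(\varepsilon)\big)\Big(F(\Lambda\sigma_0)^{1/2}\varepsilon^{-3/2}+1+\ln\Lambda\Big)+C\ln\langle\|g_0\|/\varepsilon\rangle \tag{22}$$
iterations, of which at most $C(1+\ln\Lambda)$ use a line search.

In particular, it uses $O(\varepsilon^{-7/4})$ function and gradient evaluations as $\varepsilon\to0$, uniformly in $n$. If $\ell_0=L$ and $\sigma_0=L_H$, the leading term of (22) is $CFL^{1/2}L_H^{1/4}\varepsilon^{-7/4}$.

**Proof.** The first assertion follows from Steps 3 and 4 and Lemma 4.

Each rejection doubles $\ell$ and $\sigma$. By Lemma 5, there are at most $C(1+\ln\Lambda)$ rejections, and throughout the run
$$\ell\le C\Lambda\ell_0,\qquad \sigma_0\le\sigma\le C\Lambda\sigma_0.$$
Since $4^J\le\max\{4,12\ell r/G\}$, Lemma 2(a) shows that a cycle has at most $C(1+\nu(G))$ iterations. Its final gradient has norm at most $G+Lr\le G(1+\nu(G)^2)$.

Suppose that $K\ge1$ and $\|g_k\|>\varepsilon$ for all $k<K$. Consider the cycles begun before iteration $K$. Call such a cycle *closing* if it is exhausted, ends in a rejection, or is the last one. Let $n_e$ and $n_c$ be the numbers of exhausted and closing cycles, and let $n_o$ be the number of non-closing cycles. Then
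$$n_c\le n_e+C(1+\ln\Lambda).$$

A non-closing cycle multiplies $G$ by at most $0.9$. Comparing the first and last values of $G$ gives
$$\varepsilon<\|g_0\|\,0.9^{\,n_o}\big(1+\nu(\varepsilon)^2\big)^{n_c},$$
and hence $n_o\le Cn_c\nu(\varepsilon)+C\ln\langle\|g_0\|/\varepsilon\rangle$.

Along a string of non-closing cycles followed by a closing one, $\nu(G)$ grows geometrically and stays below $\nu(\varepsilon)$. So the sum of $\nu(G)$ over all the cycles is at most $Cn_c\nu(\varepsilon)$. Adding up the cycle lengths, we obtain
$$K\le C\big(1+\nu(\varepsilon)\big)(n_e+1+\ln\Lambda)+C\ln\langle\|g_0\|/\varepsilon\rangle. \tag{23}$$
By Lemma 4 and monotonicity, $n_e\le CF(\Lambda\sigma_0)^{1/2}\varepsilon^{-3/2}$. This proves (22).

An iteration without a line search needs one new function value and one new gradient. Since $\tau_k\le r/(0.9G)\le2(\sigma_0\varepsilon)^{-1/2}$, each line search costs $O(\log(1/\varepsilon))$ evaluations by Lemma 4. Finally, $\|g_0\|^2\le2LF$ by (H1) and (H2), so none of these bounds depends on $n$. ∎

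The next corollary uses the following lower bound from the preprint of Zhou [12]. Fix positive $\bar F$, $L$ and $L_H$. Let $\mathcal F$ be the class of functions, in all dimensions, that satisfy (H1)–(H3) with $F\le\bar F$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every deterministic method using function values and gradients needs at least $c\varepsilon^{-7/4}$ evaluations on some member of $\mathcal F$ to find a point with gradient norm at most $\varepsilon$.

**Corollary 7** Fix any memory $M\ge0$ and any weights $\eta_k\in[0,1]$. Consider the deterministic methods that use function values and gradients and satisfy (3) with $R_k$ in place of $f_k$. Their best worst-case number of evaluations on $\mathcal F$ is $\Theta(\varepsilon^{-7/4})$, with constants independent of $M$ and $\eta_k$. The same holds if all steps must be positive multiples of $-g_k$.

**Proof.** Since $R_k\ge f_k$, Algorithm 1 belongs to each of these families. Theorem 6 gives the upper bound and [12] gives the lower bound. ∎

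**Corollary 8** Suppose that $f$ is convex, satisfies (H2) and (H3), and has a level set $\{x:f(x)\le f_0\}$ of finite diameter $D_0$. Then Algorithm 1 with $\varepsilon=0$ either stops at a minimizer or satisfies
$$f_k-\min f=O(k^{-4/3}).$$
The constant depends only on $L$, $L_H$, $D_0$, $\ell_0$ and $\sigma_0$.

**Proof.** Let $0<\zeta\le1$, and suppose that $f_k-\min f>\zeta$ for all $k<K$. Convexity gives $\|g_k\|\ge(f_k-\min f)/D_0$. Hence (23) holds with $\zeta/D_0$ in place of $\varepsilon$.

By Lemma 4, an exhausted cycle that begins with a gap in $(2^i\zeta,2^{i+1}\zeta]$ reduces $f$ by at least $c'(2^i\zeta)^{3/2}$, where $c'>0$ depends only on the listed constants. There are therefore at most $2(2^i\zeta)^{-1/2}/c'$ such cycles. Summing over $i\ge0$ gives $n_e=O(\zeta^{-1/2})$. Since $\|g_0\|\le LD_0$, inequality (23) gives $K=O(\zeta^{-3/4})$. ∎

## 5. Conclusion

For functions that are bounded below and have Lipschitz gradient and Hessian, step-lengths alone reduce the dimension-free complexity of steepest descent from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-7/4})$. The objective decreases at every step, every sub-problem has a closed-form solution, and the number of Wolfe searches is bounded independently of $\varepsilon$. By [12], no deterministic first-order method has a better order on this class, whatever its model matrices or non-monotone rule. In the convex case, the exponent $4/3$ exceeds that of [17], at the price of assuming a Lipschitz Hessian and a bounded level set.

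These are worst-case statements with large absolute constants. They do not rule out benefits of non-monotone rules for particular algorithms or problems. As in [1], accepted trial steps are not required to satisfy the Wolfe curvature condition. We do not know whether the same order is attainable when that condition is imposed at every step.
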